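# Sublinear Algorithms and Lower Bounds for Approximate Butterfly Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of butterflies (4-cycles) is a basic measure of cohesion in a bipartite graph. We study how much of a graph must be read to estimate it within a factor $1\pm\varepsilon$. The algorithm knows the number of edges $m$, and may use degree, neighbor and pair queries and uniform edge samples. For a graph with $b$ butterflies, the general subgraph counting algorithm in this model makes $\tilde O(m^2/b)$ queries. We show that
$$\tilde O\Big(\min\Big\{m,\ \frac{m^{4/3}}{b}+\frac{m}{b^{3/8}},\ \frac{m^{5/3}}{b}+\frac{m}{\sqrt b}\Big\}\Big)$$
queries suffice. The last expression is also achieved as a work bound, with polylogarithmic span. The other two bound queries only.

For constant $\varepsilon$, we prove lower bounds that match up to polylogarithmic factors whenever $b\le m^{8/11}$ or $b\ge m^{4/3}$. In particular, the threshold for sublinear query complexity is $b=m^{1/3}$, and the exponent $3/8$ cannot be improved. Between these two ranges a polynomial gap of at most $\tilde O(m^{2/15})$ remains.

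## 1 Introduction

Counts of small subgraphs are standard statistics of large networks. Bipartite networks have no triangles, and the role of the triangle is played there by the 4-cycle, or ***butterfly***.

Shi and Shun [19], building on Chiba and Nishizeki [3], count butterflies exactly in $O(\alpha m)$ expected work and logarithmic span, where $\alpha$ is the arboricity. They also parallelize the estimators of Sanei-Mehri et al. [18], which sparsify the graph and count in what remains. As given in [19], these estimators scan every edge, and the user must supply the sampling rate. This leaves open how much of the graph an accurate estimate really requires.

For triangles and larger cliques the answer is known [4, 6]. Assadi, Kapralov and Khanna [2] give an algorithm for every subgraph and show that it is optimal for odd cycles. On a graph with $b$ butterflies it makes $\tilde O(m^2/b)$ queries, which is sublinear only when $b\gg m$. We show that this is far from optimal. Table 1 lists our bounds, in the query model of [2].

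| Number of butterflies | Upper bound | Lower bound |
|---|---|---|
| $b\le m^{1/3}$ | $m$ | $m$ |
| $m^{1/3}\le b\le m^{8/15}$ | $m^{4/3}/b$ | $m^{4/3}/b$ |
| $m^{8/15}\le b\le m^{8/11}$ | $m/b^{3/8}$ | $m/b^{3/8}$ |
| $m^{8/11}\le b\le m^{4/3}$ | $\min(m/b^{3/8},\ m^{5/3}/b)$ | $\max(m^{4/3}/b^{5/6},\ m/\sqrt b)$ |
| $b\ge m^{4/3}$ | $m/\sqrt b$ | $m/\sqrt b$ |

*Table 1: Query complexity for constant $\varepsilon$, up to polylogarithmic factors. Only the fourth row is not tight.*

In the last row, our bound is the square root of $m^2/b$, and it holds for work as well as queries. Nine of the ten real graphs in Shi and Shun's evaluation satisfy $b\ge m^{4/3}$. Our results are asymptotic, however, and we have not optimized the polylogarithmic factors.

The algorithms sample stars: a few vertices are chosen, and each reads a random part of its adjacency list. Different butterflies need different sampling rates, and the right rates depend on local counts that are unknown. We try all rates. When a butterfly is found, we rerun the experiment conditioned on that butterfly to measure how likely it was to be found. This reduces estimation to showing that suitable rates exist for most butterflies.

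Stars alone fail when a few edges carry most of the butterflies. We find those edges by pair queries, using an extremal lemma. Roughly, once $w$ exceeds $m^{1/3}+\sqrt b$, only $\tilde O((m^{4/3}+b)/w)$ vertex pairs are joined by $w$ paths of length three.

The lower bound with exponent $3/8$ hides a $K_{k,k}$, with $k\approx b^{1/4}$, in a random butterfly-free graph. An algorithm with $m/k^{3/2}$ queries does see planted edges, about $\sqrt k$ of them. We prove that with somewhat fewer queries it cannot recognize them.

Our contributions are the following.

1. An estimator that combines many samplers without having to classify the butterflies that they find (Lemma 3.1).
2. A parallel algorithm with $\tilde O(m^{5/3}/b+m/\sqrt b)$ work and polylogarithmic span (Theorem 4.3).
3. The query upper bounds of Table 1, for all simple graphs (Theorem 4.8).
4. The lower bounds of Table 1, already for bipartite graphs (Theorem 5.6).

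## 2 Preliminaries

**Graph Notation.** The graph is simple and has $m$ edges and $b$ butterflies. We assume that $m$ is large and $0<\varepsilon\le1/2$. In complexity bounds, $b=0$ is read as $b=1$. An ***arc*** is an edge with a direction. For $x\ne y$, the ***codegree*** $c(x,y)$ is the number of common neighbors of $x$ and $y$.

A ***labeled butterfly*** is a tuple $B=(x_1,x_2,x_3,x_4)$ of distinct vertices forming a cycle in this order. There are $t=8b\le4m^2$ of them. Let $t(x)$ count those with $x_1=x$, and let $t(x,y)$ count those with $(x_1,x_2)=(x,y)$. Thus $t(x,y)$ is the number of butterflies on the edge $xy$. We have
$$\sum_x t(x)=t,\qquad t(x)=\sum_{y\in N(x)}t(x,y)=\sum_{y\ne x}c(x,y)\big(c(x,y)-1\big).\tag{1}$$
By Cauchy–Schwarz, every set $\mathcal P$ of ordered pairs of distinct vertices satisfies
$$\sum_{(x,y)\in\mathcal P}c(x,y)\le|\mathcal P|+\sqrt{|\mathcal P|\,t}.\tag{2}$$
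If $t>0$, then
$$c(x,y)\le\sqrt t,\qquad t(x)\le\deg(x)\sqrt t.\tag{3}$$
The first bound follows from $2c(c-1)\le t$. The second is (2) applied to the pairs of neighbors of $x$.

We write $A\lesssim A'$, or $A=\tilde O(A')$, if $A\le(\varepsilon^{-1}\log m)^{O(1)}A'$. We write $(n)_k$ for $n(n-1)\cdots(n-k+1)$.

**Model of Computation.** The algorithm is given $m$. A query returns one of the following: the degree of a vertex, the $i$-th neighbor of a vertex, whether two vertices are adjacent, or a uniformly random edge. Adjacency lists are in arbitrary order. Compressed sparse row storage with sorted lists supports each query in logarithmic time.

Parallel costs are in the work-span model. A query, or a draw from a binomial or Poisson distribution, has unit cost. "W.h.p." means with probability $1-m^{-\Omega(1)}$.

**Sampling Primitive.** For $q\le1/2$ and $r\le1$, the procedure $\mathrm{Stars}(q,r)$ makes each vertex of degree at least $1/r$ ***active*** with probability $q$. Each active vertex ***selects*** each of its neighbors with probability $r$. All these coins are independent. The ***size*** of the outcome is $qrm$ plus the numbers of active vertices and selections. Its expectation is $O(qrm)$.

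To implement it, let $\lambda=-\ln(1-q)\le2q$ and draw $\mathrm{Poisson}(2m\lambda r)$ uniform arcs. If the tail $x$ of an arc has degree at least $1/r$, activate it with probability $1/(r\deg(x))$. Each such vertex is then activated $\mathrm{Poisson}(\lambda)$ times, independently of the others. Each active vertex draws its number of selections and then their positions.

## 3 Sampling Framework

This section reduces estimation to a property of individual butterflies. Section 4 supplies the samplers.

### 3.1 Samplers

A ***sampler*** $S$ is a randomized procedure that returns a set $F$ of labeled butterflies. It has a known ***rate*** $\pi_S$ and satisfies two conditions.

- Each $B$ is eligible or ineligible, depending only on its degrees. An ineligible $B$ is never in $F$. For an eligible $B$, there is an event $E_B$ of probability $\pi_S$ that is necessary for $B\in F$.
- Each outcome has a size. Given a budget $\Lambda$, we can run $S$, either freely or conditioned on a given $E_B$, with $O(\Lambda+\log m)$ queries w.h.p. We either obtain $F$ or learn that the size exceeds $\Lambda$.

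In all our samplers, $E_B$ says that a few independent coins land heads. Conditioning on $E_B$ therefore amounts to forcing those coins.

We say that $S$ ***$K$-isolates*** $B$ if $B$ is eligible and
$$\Pr\big[B\in F\text{ and }|F|\le K\pi_St\ \big|\ E_B\big]\ge1/K.$$
This implies $\pi_S\ge1/(Kt)$. We say that $S$ ***isolates*** $B$ if it does so for some $K\lesssim1$.

Suppose that $E_B$ is also sufficient for $B\in F$. Let $\pi(B,B')$ be the probability that the coins common to $E_B$ and $E_{B'}$ land heads. Then
$$\mathbb E\big[|F|\ \big|\ E_B\big]=\pi_S\sum_{B'\text{ eligible}}\frac1{\pi(B,B')}.$$
We call the sum the ***overlap*** of $B$. By Markov's inequality, $S$ isolates $B$ whenever the overlap is $\lesssim t$.

### 3.2 From samplers to an estimate

Fix a family of $L$ samplers, a number $K$, a guess $\hat t$ and a budget $\Lambda$. Put $\pi_0=1/(8K\hat t)$.

> **One trial**
>
> 1. *Choose a sampler:* pick $S$ uniformly. Return nothing if $\pi_S<\pi_0$.
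> 2. *Sample:* run $S$. Return nothing if the size exceeds $\Lambda$.
> 3. *Thin:* keep each member of $F$ with probability $\pi_0/\pi_S$. If exactly one is kept, return it. Otherwise return nothing.

A ***forced trial*** for $B$ is the same, except that Step 2 is conditioned on $E_B$ and the thinning coin of $B$ is forced. It fails if $B$ is ineligible for $S$. Let $\theta_B$ be the probability that it returns $B$. Then an ordinary trial returns $B$ with probability exactly $\pi_0\theta_B$.

**Lemma 3.1.** *Let $s$ be a nonincreasing function with $s(t)\le2s(2t)$, and $s(t)=\Omega(1)$ for $t\le8m^2$. Suppose that in every graph with $m$ edges, all but $\varepsilon t/4$ labeled butterflies are $K$-isolated by some sampler of expected size at most $Ks(t)$. Then w.h.p. we can estimate $t$ within a factor $1\pm\varepsilon$ using $s(\max(t,1))\cdot(KL\varepsilon^{-1}\log m)^{O(1)}$ queries.*

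*Proof.* Let $\Lambda=512K^3L\,s(\hat t)/\varepsilon$ and $N=\lceil4KL\ln(8/\varepsilon)\rceil$. Run a trial. If it returns nothing, let $Z=0$. If it returns $B$, let $Z$ be the number of independent forced trials up to the first that returns $B$, capped at $N$. Then
$$\mathbb E[Z/\pi_0]=\sum_B\big(1-(1-\theta_B)^N\big)\le t$$
for every guess $\hat t$.

Suppose that $t/4\le\hat t\le2t$, so that $\pi_0\le1/(2Kt)$. When $|F|\le K\pi_St$, Step 3 keeps a butterfly other than $B$ with probability at most $1/2$. So without the budget, the samplers of expected size at most $Ks(t)$ would contribute at least $1/(2KL)$ to $\theta_B$ for every $B$ that one of them $K$-isolates.

A trial returns at most one butterfly. By Markov's inequality, the budget therefore lowers the sum of these contributions by at most $Ks(t)/(\Lambda\pi_0)$. Hence it pushes at most $4K^2Ls(t)/(\Lambda\pi_0)\le\varepsilon t/8$ of them below $1/(4KL)$. It follows that $\mathbb E[Z/\pi_0]\ge(1-\varepsilon/2)t$.

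Since $Z/\pi_0\le8KN\hat t$, the mean $X$ of $O((KN/\varepsilon)^2\log m)$ independent copies is w.h.p. within $\varepsilon\hat t/4$ of its expectation. Start with a power of two $\hat t\in[4m^2,8m^2)$, halve it until $X\ge\hat t$, and output $X$. Output $0$ if $\hat t$ falls below $1$.

If $t>0$, then w.h.p. the search does not stop while $\hat t>2t$, and it stops at the latest when $t/4<\hat t\le t/2$. At that point $|X-t|\le\varepsilon t$. If $t=0$, the output is always $0$. ∎

All of our families include every setting of the parameters to powers of two between $m^{-3}$ and $m$ that is valid for the sampler. They also include the eight ways of relabeling a sampler's output by a symmetry of the 4-cycle. Thus $L=\log^{O(1)}m$.

In the analysis we choose real-valued probabilities, round them up to powers of two, and cap activation probabilities at $1/2$. This preserves eligibility and changes the estimates by constant factors. The choices may depend on $B$ and on the graph, because the algorithm tries all of them.

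## 4 Counting Algorithms

We first establish inequalities that almost all butterflies satisfy. We then analyze three samplers.

### 4.1 Typical butterflies

Let $\kappa=C/\varepsilon$ and $\Gamma=C\kappa^2\log^2m$, for a large constant $C$. An edge is ***heavy*** if it lies in more than $\Gamma\sqrt t$ butterflies. Paths $u\,x\,y\,v$ with the same ends are ***independent*** if their vertices $x$ are distinct and their vertices $y$ are distinct. For a labeled butterfly we write $c=c(x_1,x_3)$ and $c'=c(x_2,x_4)$.

**Lemma 4.1.** *All but $\varepsilon t/4$ labeled butterflies satisfy the following under all eight relabelings. We call them **typical**.*

- **(T1)** $(cc')^2\le4\kappa t$.
- **(T2)** $c\cdot t(x_2)\le\kappa t$.
- **(T3)** $t(x_1)\,t(x_3)\le\kappa t\,c^2$.
- **(T4)** $t(x_1)\,t(x_2)\le\kappa t\cdot t(x_1,x_2)$.
- **(T5)** *At most one of the four edges is heavy.*
- **(T6)** *If the butterfly has a heavy edge $uv$, then $c,c'\le\kappa$, and $u$ and $v$ are joined by at least $t(u,v)/(2\kappa^2)$ independent paths.*

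*Proof.* It suffices to show that each property fails for a uniformly random $B$ with probability $O(1/\kappa)$.

Fix $(x_1,x_3)$ and sum over $(x_2,x_4)$. By (1), the sum of $c'(c'-1)$ is at most $t$, and the sum of $t(x_2)$ is at most $(c-1)t$. Hence $c(c-1)c'(c'-1)$ and $c\cdot t(x_2)$ both have expectation at most $t$. So do $t(x_1)t(x_3)/c^2$ and $t(x_1)t(x_2)/t(x_1,x_2)$, since the sum of either over all $B$ is at most $\sum_{x,y}t(x)t(y)=t^2$. Markov's inequality gives (T1)–(T4).

There are $H\le\sqrt t/\Gamma$ heavy arcs. At most $H^2$ labeled butterflies have $x_1x_2$ and $x_3x_4$ heavy. Let $A$ count those with $x_1x_2$ and $x_1x_4$ heavy, and let $g(y,z)$ count the paths of two heavy edges from $y$ to $z$. A closed walk of length four is determined by two opposite arcs, so $\sum g^2\le H^2$. Therefore
$$A=\sum_{y\ne z}g(y,z)\big(c(y,z)-1\big)\le H\sqrt t\le t/\Gamma,$$
which gives (T5).

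Let $h(x,z)$ count the common neighbors of $x$ and $z$ that are joined to $x$ by a heavy edge. Then $\sum h(h-1)=A$. The number of $B$ with $x_1x_2$ heavy and $c>\kappa$ is
$$\sum_{c>\kappa}h\,(c-1)\le\sum_{c>\kappa}(c-1)+\sqrt{At}\le\frac t\kappa+\frac t{\sqrt\Gamma}.$$

Call a butterfly thin if $c,c'\le\kappa$. Only $O(t/\kappa)$ thin butterflies contain an edge on which the fraction of thin butterflies is below $1/\kappa$. Any other edge $uv$ has at least $t(u,v)/\kappa$ paths that complete it to a thin butterfly. Each of these shares its $x$ or its $y$ with at most $2\kappa$ of them, itself included. A greedy choice gives (T6). ∎

### 4.2 Wedge sampling

The ***wedge sampler*** has probabilities $q,r,\sigma,\tau$ and degree bounds $D_1,D_2,D_3$.

1. Run $\mathrm{Stars}(q,r)$. Consider the wedges $(x_1,x_2,x_3)$ in which $x_2$ selected $x_1$ and $x_3$, and $\deg(x_i)\in[D_i,2D_i)$ for each $i$.
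2. Keep each such wedge with probability $\sigma$.
3. For each kept wedge, choose each neighbor $x_4$ of $x_1$ with probability $\tau$, and query the pair $(x_3,x_4)$. Return the butterflies found.

The rate is $qr^2\sigma\tau$. The size is that of Step 1 plus the numbers of kept wedges and chosen neighbors.

**Lemma 4.2.** *Every typical butterfly is isolated by a wedge sampler of expected size $\lesssim m^{5/3}/t+m/\sqrt t$.*

*Proof.* Let $p=\min\{1,(\Gamma\sqrt t+m^{2/3})/t\}$. We choose a labeling of $B$ and take the $D_i$ to match its degrees. Let $W$ be the number of wedges of the graph with these degree bounds. We claim that some labeling has
$$t(x_1,x_2),\ t(x_2,x_3)\le pt\qquad\text{and}\qquad WD_1=O(m^{5/3}+m\sqrt t).$$

Suppose that two opposite vertices both have degree above $m^{1/3}$. Call them $x_1,x_3$, with $D_1\le D_3$. By (T5), we can choose $x_2$ so that neither of its two edges is heavy. There are at most $4m^2/(D_1D_3)$ pairs of endpoints, so (2) gives $WD_1\le4m^2/D_3+2m\sqrt t$.

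Otherwise, two adjacent vertices have degree at most $m^{1/3}$, and their edge is in at most $m^{2/3}$ butterflies. By (T5), we can call them $x_1,x_2$ in an order for which $x_2x_3$ is not heavy. Then $WD_1\le4mD_2D_1\le4m^{5/3}$. This proves the claim.

Now set
$$r=\max\Big\{\frac c{pt},\ \frac1{\deg(x_2)},\ p\Big\},\qquad q=\frac pr,\qquad\sigma=\frac c{tpr},\qquad\tau=\frac1c.$$
All four are at most $1$, since $c\le\sqrt t\le pt$. The rate is $1/t$.

A butterfly can share with $B$ no coin, the activation only, one selection, both selections, or all coins. Accordingly, the overlap is
$$O\Big(t+\frac{t(x_2)}q+\frac{pt}{qr}+\frac c{qr^2\sigma}+t\Big)=O\Big(t+\frac{r\,t(x_2)}p\Big).$$
This is $\lesssim t$ for each of the three possible values of $r$: by (T2) and $p^2t\ge1$ for the first, by (3) for the second, and trivially for the third.

Finally, $c\le2D_1$, so the expected size is $O\big(pm+W(c/t)(1+D_1/c)\big)=O(pm+WD_1/t)$. ∎

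Step 2 need not list all wedges. Each center filters its selected neighbors by degree, draws the number of kept pairs, and then draws their indices. Sorting removes duplicates. A trial thus takes $\tilde O(\Lambda)$ work and polylogarithmic span. For each guess, all ordinary trials run in parallel, followed by all forced trials. Lemma 3.1 gives the following.

**Theorem 4.3.** *In the model of Section 2, w.h.p. the number of butterflies can be estimated within a factor $1\pm\varepsilon$ in $\tilde O(m^{5/3}/b+m/\sqrt b)$ work and $\log^{O(1)}(m/\varepsilon)$ span.*

### 4.3 Star-pair sampling

When $b$ is smaller, closing every sampled path with a pair query is too expensive. For the rest of Section 4, let
$$p=\min\big\{1,\ \Gamma(m^{1/3}+t^{5/8})/t\big\}.$$
Our target is expected size $\lesssim pm$.

The ***star-pair sampler*** runs $\mathrm{Stars}(q_1,r_1)$ and $\mathrm{Stars}(q_3,r_3)$ independently. It returns every labeled butterfly in which both $x_2$ and $x_4$ were selected by $x_1$ in the first run and by $x_3$ in the second. Its rate is $q_1q_3r_1^2r_3^2$, and its size is the sum of the two sizes.

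**Lemma 4.4.** *Let $B$ be typical, with each of its edges in at most $pt$ butterflies. Then $B$ is isolated by a star-pair sampler of expected size $O(pm)$.*

*Proof.* Put $P=p^2t$. From $p\ge t^{-3/8}$ we get $P\ge t^{1/4}$ and $pP^2\ge1$. We first find a labeling with
$$c\lesssim P\qquad\text{and}\qquad t(x_1),\ t(x_3)\lesssim pPt.\tag{4}$$
If all four vertices have $t(x)\le pPt$, take $c\le c'$ and use (T1). Otherwise, take a labeling with $t(x_2)>pPt$. Then (T2) gives $c\lesssim1/(pP)\le P$, and (T4) gives $t(x_1),t(x_3)\lesssim t/P\le pPt$.

We will set $q_i=p/r_i$, which gives the stated size. Group the butterflies by the active vertices and the selections that they share with $B$. The overlap is at most a constant times
$$t+\sum_{i\in\{1,3\}}\Big(\frac{t(x_i)}{q_i}+\frac{pt}{q_ir_i}+\frac{c'}{q_ir_i^2}\Big)+\frac1{q_1q_3}\Big(c+\frac1{r_1r_3}\Big)^2.$$
Define
$$\ell_i=\max\Big\{p,\ \frac1{\deg(x_i)},\ \frac{c'}{pt}\Big\},\qquad u_i=\min\Big\{1,\ \frac{pt}{t(x_i)}\Big\}.$$
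Then $B$ is eligible and has overlap $\lesssim t$ provided that $r_i\le1$ and
$$\ell_i\le r_i\lesssim u_i,\qquad1/P\lesssim r_1r_3\lesssim P/c^2.\tag{5}$$

We check that these requirements are compatible.

- We have $\ell_i\le1$ by (3), and $\ell_i\lesssim u_i$ by (3) and (T2).
- Each $\ell_i$ is $\lesssim p\sqrt t/c$. For its three terms, this follows from $c\le\sqrt t$, from $c\le\deg(x_i)$, and from (T1). Hence $\ell_1\ell_3\lesssim P/c^2$.
- We have $1/P\lesssim P/c^2$ by (4).
- We have $u_1u_3\gtrsim1/P$. If at most one factor is below $1$, this follows from (4). If both are, (T3) gives $u_1u_3\gtrsim P/c^2$.

So we may choose $r_i\in[\ell_i,\max(\ell_i,u_i)]$ with $r_1r_3$ as close to $1/P$ as possible. This choice satisfies (5). ∎

### 4.4 Pairs joined by many paths

It remains to treat edges that lie in more than $pt$ butterflies. There may be too few of them to hit by reading adjacency lists. However, their ends are joined by many paths, and we now show that few vertex pairs have this property.

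**Lemma 4.5.** *Let $f$ assign nonnegative integers to the vertices. Suppose that $z\ge\sqrt t$, $z>0$ and $\|f\|_2\le z/4$. Then at most $4\|f\|_2^2/z$ vertices $v$ have $\sum_{y\in N(v)}f(y)\ge z$.*

*Proof.* Let $R$ be the set of these vertices, and let $g(y)=|N(y)\cap R|$. By (2), $\sum_yg(y)(g(y)-1)\le|R|^2+|R|z$. Since $\|f\|_1\le\|f\|_2^2$,
$$z|R|\le\sum_yf(y)g(y)\le\|f\|_2^2+\|f\|_2\big(|R|+\sqrt{|R|z}\big)\le2\|f\|_2^2+\frac{z|R|}2.\qquad∎$$

**Lemma 4.6.** *If $w\ge11(\log_2m+3)(m^{1/3}+\sqrt t)$, then at most $O\big((m^{4/3}+t)\log^2m/w\big)$ ordered pairs of vertices are joined by $w$ or more paths of length three.*

*Proof.* We give each path $u\,x\,y\,v$ a type. The first type has $c(u,y)\ge2$, and the second has $c(x,v)\ge2$. The remaining paths are grouped by the power of two $d$ with $\deg(x)\in[d,2d)$. Every pair that we must count has at least $z=w/(\log_2m+3)$ paths of one type. We show that each type accounts for $O((m^{4/3}+t)/z)$ pairs.

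For the first type, fix $u$. Let $f(y)=c(u,y)$ when $y\ne u$ and this codegree is at least $2$, and let $f(y)=0$ otherwise. Then $\|f\|_2^2\le2t(u)\le z^2/16$. By Lemma 4.5, $u$ has at most $8t(u)/z$ partners $v$, for a total of $8t/z$. The second type is symmetric.

Now fix $d$, and let $X$ be the set of vertices with degree in $[d,2d)$, so that $|X|\le2m/d$. Write $a(u)=|N(u)\cap X|$. Paths of this type with the same ends are independent. So a counted pair has $a(u)\ge z$, and $v$ has at least $z$ neighbors in the set $Y_u=N(N(u)\cap X)$, whose size is at most $2d\,a(u)$.

Let $D=\max\{z,z^2/(32d)\}$. Since $z\ge11m^{1/3}$, we have $D^2\ge z^3/(32d)\ge16|X|$. Apply Lemma 4.5 to the indicator of $X$. At most $4|X|/D\le256m/z^2$ vertices have $a(u)\ge D$. Each has at most $2m/z$ partners, because a partner has degree at least $z$. This gives $O(m^2/z^3)=O(m^{4/3}/z)$ pairs.

If $z\le a(u)<D$, then $|Y_u|\le z^2/16$. By Lemma 4.5, $u$ has at most $8d\,a(u)/z$ partners. It remains to show that
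$$d\sum_{u:\,a(u)\ge z}a(u)=O(m^{4/3}).$$
If $d\le32m/z^2\le m^{1/3}$, this follows from $\sum_ua(u)\le2m$. Otherwise $|X|\le z^2/16$, and by Lemma 4.5 at most $4|X|/z'$ vertices have $a(u)\ge z'$, for every $z'\ge z$. The left side is then $O(d|X|\log m)=O(m\log m)$. ∎

### 4.5 Path sampling

The ***path sampler*** has probabilities $q,r,\rho,\sigma$. Let $g=\lceil20\log_2m\rceil$.

1. Run $\mathrm{Stars}(q,r)$ and $\mathrm{Stars}(\rho,1)$ independently. A path $u\,x\,y\,v$ is ***observed*** if $u$ selected $x$ in the first run and $y$ is active in the second.
2. Give each ordered pair of vertices a coin with heads probability $\sigma$. Query the pair if it has $g$ independent observed paths and its coin lands heads.
3. For each queried pair that is an edge, return one of its observed paths, chosen uniformly.

For $B=(u,x,y,v)$, the event $E_B$ says that the path is observed and that the coin of $(u,v)$ lands heads. The rate is $qr\rho\sigma$. The size is that of Step 1 plus the number of queried pairs.

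**Lemma 4.7.** *Let $B$ be typical, with an edge in more than $pt$ butterflies. Then $B$ is isolated by a path sampler of expected size $\lesssim pm$.*

*Proof.* Let the edge be $uv$, and let $w=t(u,v)$. Then $p<1$, so $w>\Gamma(m^{1/3}+t^{5/8})$ and the edge is heavy. By (T4), we can label $B=(u,x,y,v)$ so that $t(u)\le\sqrt{\kappa tw}$. With $A=16g\kappa^2$, set
$$q=\frac{t(u)}t,\qquad r=\frac pq,\qquad\rho=\frac A{wr},\qquad\sigma=\frac w{t(u)}.$$
Here $r,\sigma\le1$ because $t(u)\ge w>pt$, and $r\deg(u)\ge1$ by (3). Since $w>pt$ and $p\ge\Gamma t^{-3/8}$,
$$\rho\le\frac{A\sqrt\kappa}{p\sqrt{tw}}\le\frac{A\sqrt\kappa}{p^{3/2}t}\le\frac p2.$$
The rate is $A/t$, and $q\sigma=w/t$.

Call a pair ***rich*** if it is joined by at least $w'=1/(r\rho)$ paths of length three. After rounding, $w'\ge w/(4A)$. This is large enough for Lemma 4.6, by the choice of $\Gamma$.

Among $g$ independent paths, at most two use the forced selection of $x$ or the forced activation of $y$. So, with or without conditioning on $E_B$, a pair that is not rich is queried with probability at most $1/(g-2)!\le m^{-10}$. We may ignore such pairs. By Lemma 4.6, the expected size is
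$$\lesssim pm+q\sigma\,\frac{m^{4/3}+t}w\lesssim pm.$$

Now condition on $E_B$. We make three observations.

- By (T6), the expected number of observed paths in a fixed independent family from $u$ to $v$ is at least $8g$. So $(u,v)$ is queried w.h.p.
- The expected number of all observed paths from $u$ to $v$ is at most $wr\rho+c(u,y)+c(x,v)\lesssim1$.
- There are at most $t(u)/w'$ rich arcs leaving $u$, and at most $t/w'$ in total. Hence $\mathbb E|F|=O(1+\sigma t(u)/w'+q\sigma t/w')\lesssim1$.

With constant probability, then, $(u,v)$ is queried, it has $\lesssim1$ observed paths, and $|F|\lesssim1$. In that case Step 3 chooses $B$ with probability $\gtrsim1$. ∎

We now apply Lemma 3.1 to all three kinds of sampler. Lemmas 4.1, 4.2, 4.4 and 4.7 give the following.

**Theorem 4.8.** *In the model of Section 2, w.h.p. the number of butterflies in any simple graph can be estimated within a factor $1\pm\varepsilon$ using*
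$$\tilde O\Big(\min\Big\{m,\ \frac{m^{4/3}}b+\frac m{b^{3/8}},\ \frac{m^{5/3}}b+\frac m{\sqrt b}\Big\}\Big)$$
*queries. The algorithm needs no prior estimate of $b$, and its running time is polynomial in this bound.*

## 5 Lower Bounds

Fix $1\le b\le m^2$. We construct pairs of distributions on bipartite graphs with the same degrees and $\Theta(m)$ edges. A NO graph has no butterfly. A YES graph has $\Theta(b)$ butterflies with probability $1-o(1)$. We show that the transcripts of a small number of queries have total variation distance at most $1/10$. For this purpose we may assume that the algorithm is deterministic.

All constructions use the same gadget. A ***slot*** on a pair $(u,v)$ has two private vertices $u'$ and $v'$ of degree one. If the slot is *off*, its edges are $uu'$ and $vv'$. If it is *on*, they are $uv$ and $u'v'$.

### 5.1 Hidden slots

**Lemma 5.1.** *There are such distributions that require $\Omega(m/\sqrt b)$ queries. If $b\le m^{2/3}$, there are such distributions that require $\Omega(\min\{m,m^{4/3}/b\})$ queries.*

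*Proof.* For the first bound, let $k=\lceil b^{1/4}\rceil+1$. Take $\lceil m/k^2\rceil$ disjoint copies of $K_{k,k}$, and replace each edge by a slot that is off. In a YES graph, all slots of one random copy are on. Each answer depends on at most one copy, so $\Omega(m/k^2)$ queries are needed.

For the second bound, let $P=\Theta(m^{1/3})$ be a prime, and let $w=\min\{b,\lfloor P/3\rfloor\}$. Take disjoint sets $A_1,A_2,A_3\subseteq\mathbb F_P$ of sizes $w,\lfloor P/3\rfloor,\lfloor P/3\rfloor$. Take four copies $L_0,\dots,L_3$ of $\mathbb F_P^2$, and join $z\in L_{i-1}$ to $z+(a,a^2)\in L_i$ for every $a\in A_i$. The sum $(a+a',a^2+a'^2)$ determines the multiset $\{a,a'\}$. Since the $A_i$ are disjoint, the graph has no butterfly.

Each vertex of $L_0$ starts $\Theta(wP^2)$ paths of length three to $L_3$, and at most $w$ of them end at any one vertex. So $\Omega(P^4)$ pairs in $L_0\times L_3$ are joined by $\Theta(w)$ paths. Put slots, all off, on $P^3$ of these pairs.

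In a YES graph, $\ell=\lceil b/w\rceil=O(w)$ random slots are on. There are $\Theta(\ell w)$ butterflies that use one of them and $O(\ell^2)$ that use more, so $\Theta(b)$ in total. Each answer depends on at most one slot, so $\Omega(P^3/\ell)$ queries are needed. ∎

### 5.2 A hidden biclique

Let $k=\lceil b^{1/4}\rceil+1$, $I=\lceil\log_2m\rceil$ and $d=\lfloor\min\{k^{5/4},(mk^2)^{1/6}\}\rfloor$. We prove a lower bound of $\Omega(md^2/(k^4I^3))$. If $d<4Ik$, it follows from Lemma 5.1, so we assume $d\ge4Ik$. For a small constant $\delta$, put
$$n=\lceil m/d\rceil,\quad M=nd,\quad\gamma=\frac kn,\quad\phi=\frac{k^2}M,\quad Q=\frac{\delta Md^2}{k^4I^3}.$$
These parameters satisfy
$$\phi Q\le\delta\sqrt k,\qquad Q\le\delta n,\qquad\frac{\phi Qd^4}M\le\delta,\qquad d^4=o(M),\qquad\gamma\le\Big(\frac kd\Big)^3.\tag{6}$$

**The distributions.** There are $n$ vertices on each side, each with $d$ ***ports***. A perfect matching $R$ between left and right ports defines a bipartite multigraph. A cycle is ***short*** if its length is $2$ or $4$.

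- For NO, $R$ is uniform. An edge is ***bad*** if it lies on a short cycle.
- For YES, first choose a uniform ***placement*** $\Pi$, meaning a matching of $k^2$ port pairs that forms a $K_{k,k}$. Then choose $R$ uniformly among the perfect matchings containing $\Pi$. An edge outside $\Pi$ is bad if it lies on a short cycle avoiding $\Pi$, or is parallel to an edge of $\Pi$. Edges of $\Pi$ are never bad.

In both cases every edge of $R$ becomes a slot, which is off exactly when the edge is bad. The private vertices are named after the ports. The resulting graph is simple and has $2M$ edges.

A NO graph has no butterfly. A YES graph has $\binom k2^2$ butterflies inside $\Pi$. Any other butterfly uses one edge or two adjacent edges of $\Pi$. The expected number of these is $O((k^2d^4+k^3d^3)/M)=o(k^4)$.

**Stronger queries.** A ***port query*** reveals the edge of $R$ at a port. A ***pair query*** reveals the first edge of $R$ between two vertices, if there is one. When the answer is a newly revealed edge, we also report whether it is bad. If it is, we reveal the first cycle that witnesses this, in a fixed order that lists 2-cycles first.

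One such query simulates any query of Section 2. In particular, an edge sample is a random left port together with one of the two edges of its slot.

Let $\mathcal T$ be the transcript of $Q$ queries, and let $T$ be its set of revealed edges, so $|T|\le4Q$. A revealed edge is ***regular*** if it is not bad and was first revealed by a port query. We direct it away from the queried port. All other revealed edges are ***special***.

Given a NO transcript, we will mark some of its edges as planted. We then rewire the unrevealed edges to obtain a YES graph with the same transcript.

#### 5.2.1 Unrevealed edges

**Lemma 5.2.** *Under NO, condition on any prefix of the transcript. Any $j\le8$ prescribed pairs of unrevealed ports all belong to $R$ with probability at most $(2/M)^j$.*

*Proof.* Condition also on $j-1$ of the pairs, and let $(\alpha,\beta)$ be the last. Given a consistent $R$ containing it, choose another unrevealed, unprescribed edge $(\alpha',\beta')$. Replace the two by $(\alpha,\beta')$ and $(\alpha',\beta)$. We require that the ends of each new edge are at distance more than three in $R$ and do not form a queried pair. By (6), there are $M-O(d^4+Qd)\ge M/2$ choices.

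A new short cycle must consist of both new edges and of two edges that were parallel to the removed ones. Any witness reported for such an edge is a revealed 2-cycle, and it remains first. So the transcript is unchanged. The new matching determines $R$, so the conditional probability of $(\alpha,\beta)$ is at most $2/M$. ∎

The lemma has three consequences under NO.

- A port query reaches any given vertex by a new edge with conditional probability at most $2/n$.
- With probability $1-o(1)$, every vertex is the head of at most $I$ regular edges.
- The expected number of special edges is $O(Qd^4/M)$. This follows by summing over the possible short cycles at a queried port and the possible edges at a queried pair.

#### 5.2.2 Marking the transcript

Suppose that a vertex is planted with probability $\gamma$, and that it then has $k$ uniformly random planted ports. Among $i$ given ports, the planted ones form a given set of size $j$ with probability
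$$\nu(i,j)=\gamma\,\frac{(k)_j\,(d-i)_{k-j}}{(d)_k}+(1-\gamma)\mathbf 1_{j=0}.$$
We have $\nu(i,j)=\nu(i+1,j)+\nu(i+1,j+1)$. Also $\nu(i,1)\le\nu(1,1)=\phi$ and $\sum_{i\ge1}\nu(i,1)\le\gamma$.

We process the edges of $T$ in order and mark some of them. The process may ***die***. A vertex is ***known*** once it has a marked edge. For a vertex with $i$ processed edges, of which $j$ are marked, let $a=\nu(i+1,j+1)/\nu(i,j)$. Unprimed symbols refer to the tail of the current edge and primed symbols to its head, with special edges directed arbitrarily.

- A special edge is left unmarked. The process survives with probability $(1-a)(1-a')$.
- For a regular edge, with probability $a$ we attempt a mark. If the head is known, the process dies. Otherwise the edge is marked with probability $\nu(i'+1,1)/\phi$, and the process dies if it is not.
- With the remaining probability $1-a$, the regular edge is left unmarked. If the head is known, the process survives with probability $1-a'$. Otherwise it always survives.

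The process also dies if more than $\sqrt{\delta k}$ edges are marked, or if a known vertex has more than $d/2$ processed edges. While it is alive, $a\le2k/d$ at every vertex, and $a\le\phi/(1-\gamma)$ at an unknown vertex. The marked edges form a set $J$ of trees directed away from their roots.

If the process survives, we choose $\Pi$ uniformly among the placements that contain $J$ and otherwise use only unrevealed ports. A ***conflict*** is a pair of vertices of $\Pi$, on opposite sides, that was queried or is joined by an edge of $T$, but is not joined by an edge of $J$.

**Lemma 5.3.** *Under NO, with probability $1-O(\sqrt\delta)-o(1)$ the process survives and there is no conflict.*

*Proof.* Fix the transcript. We claim that for each vertex and each set $S$ of its $i$ processed edges,
$$\Pr[\text{the process is alive and the marked edges at the vertex are exactly }S]\le2\nu(i,|S|).\tag{7}$$
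For $S=\emptyset$ this holds because $\gamma\le1/2$. For other sets we use induction on the steps. Summing (7) over $S$ shows that the expectation of $a$, taken over live outcomes, is at most $2\phi$. So a mark is attempted with probability at most $2\phi$, and the head gets its first mark with probability at most $2\nu(i'+1,1)$. Every other transition to a nonempty set has probability at most the corresponding ratio of values of $\nu$. This proves (7). It follows that any given vertex becomes known with probability at most $2\gamma$.

We now average over transcripts and bound each cause of death using (6).

1. An attempt at an unknown head fails with probability $1-\nu(i'+1,1)/\phi\le i'k/d$. The expectation of $i'$ is at most $8Q/n$. The total is $O(\phi Q^2k/(dn))=O((\phi Q)^2/k)=O(\delta^2)$.
2. A port query reaches a known head with probability $O(\sqrt k/n)$, and then causes death with probability at most $4k/d$. The total is $O(Qk^{3/2}/M)=O(\delta)$.
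3. Each special edge causes death with probability at most $4\phi$. The total is $O(\phi Qd^4/M)=O(\delta)$.
4. The expected number of marks is at most $2\phi Q$, so too many occur with probability at most $2\sqrt\delta$.
5. Only $O(Q/d)$ vertices have more than $d/2$ revealed edges. One of them becomes known with probability $O(\gamma Q/d)=O(\delta)$.

For conflicts, fix a transcript in which every vertex is the head of at most $I$ regular edges. Consider one of the at most $5Q$ relevant pairs $(x,y)$.

Given $J$, the two sides of $\Pi$ are independent. An unknown vertex is no more likely to be in $\Pi$ than each of the at least $n/2$ vertices on its side with no revealed port. So it is in $\Pi$ with probability at most $2\gamma$. Hence the cases in which $x$ or $y$ is unknown have probability $O(\gamma^2)$.

If both are known, follow the marked edges backward from each to its root. A given vertex is a root, with a given union of at most two paths from it marked, with probability $O(\gamma(2k/d)^\ell)$, where $\ell$ is the number of edges in the union. To see this, multiply conditional probabilities. A mark at a known tail has probability at most $2k/d$. The first mark at the root has probability at most $2\phi=\gamma\cdot2k/d$ on any given edge, and at most $2\gamma$ summed over its edges. The same bounds multiply for disjoint trees.

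There are at most $(\ell+1)I^\ell$ ways to choose the backward paths with $\ell$ edges in total, and $2Ik/d\le1/2$. So different trees contribute $O(\gamma^2)$. In a single tree, a conflict requires $\ell\ge3$, which contributes $O(\gamma(Ik/d)^3)$. The sum over all pairs is $O(Q\gamma(Ik/d)^3)=O(\delta)$. ∎

#### 5.2.3 Comparing likelihoods

For fixed edge sets $T$ and $J$, let
$$\lambda(J)=\frac{\Pr_{\rm YES}[T\subseteq R\text{ and }\Pi\cap T=J]}{\Pr_{\rm NO}[T\subseteq R]}.$$

**Lemma 5.4.** *For every NO transcript and every $J$, the process survives with marked set $J$ with probability at most $(1+O(\delta))\lambda(J)$.*

*Proof.* We may assume that $J$ is a possible outcome, so it is a forest with $|J|^2\le\delta k$. Let $i_x$ and $j_x$ be the degrees of $x$ in $T$ and $J$, and define
$$W=\frac{\prod_x\nu(i_x,j_x)}{\phi^{|J|}(1-\phi)^{|T|-|J|}}.$$
Adding a marked edge multiplies $W$ by $aa'/\phi$. Adding an unmarked edge multiplies it by $(1-a)(1-a')/(1-\phi)$. The transition probabilities of the process are at most these factors, except at an unmarked edge with an unknown head, where they are at most $1+O(\phi\gamma)$ times larger. So the probability in question is at most $(1+O(\delta))W$.

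Let $g_x=(d-i_x)_k/(d)_k$. On one side, let $s$ be the number of known vertices. Let $e_{k-s}$ be the elementary symmetric polynomial of degree $k-s$ in the $g_x$ of the unknown vertices of that side. Counting placements gives
$$\lambda(J)=\frac{(M)_{k^2}}{(M-|T|)_{k^2-|J|}}\ \prod_{x\text{ known}}\frac{(d-i_x)_{k-j_x}}{(d)_k}\ \prod_{\text{sides}}\frac{e_{k-s}}{\binom nk}.$$

The first factor is at least
$$\big(M(1-\phi)\big)^{|J|}\,e^{|T|(k^2-|J|)/M}\ \ge\ (1-O(\delta))\,M^{|J|}(1-\phi)^{|J|-|T|}.$$

For one side, let $H=\sum(1-g_x)$, summed over its unknown vertices. Then $H\le k|T|/d$, so $\gamma H\le4\delta\sqrt k$. Choosing the $k-s$ vertices one at a time gives $(k-s)!\,e_{k-s}\ge\prod_{i<k-s}(n-s-H-i)$. Therefore
$$\frac{e_{k-s}}{\binom nk}\ge\frac{(k)_s}{(n)_s}\Big(1-\frac H{n-k}\Big)^k\ge(1-O(\delta))\,\gamma^se^{-\gamma H}\ge(1-O(\delta))\,\gamma^s\prod_{x\text{ unknown}}\nu(i_x,0).$$
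The middle step uses $s^2\le\delta k$ and $\gamma^2H+(\gamma H)^2/k=O(\delta)$.

Finally, $\prod_x(k)_{j_x}\le k^{2|J|}=(\phi M)^{|J|}$. Multiplying these bounds gives $\lambda(J)\ge(1-O(\delta))W$. ∎

#### 5.2.4 Rewiring

Insert the edges of $\Pi\setminus J$ into $R$ one at a time. To insert an absent edge $(\alpha,\beta)$, replace the edges $(\alpha,\beta')$ and $(\alpha',\beta)$ by $(\alpha,\beta)$ and the ***repair edge*** $(\alpha',\beta')$. Call the result $R'$.

Each insertion has equally many preimages for every outcome. So if $R$ is uniform among the matchings containing $T$, then $R'$ is uniform among those containing $T\cup\Pi$.

**Lemma 5.5.** *Under NO, with probability $1-O(\sqrt\delta)-o(1)$ the process survives and the YES instance $(R',\Pi)$ has the same transcript as $R$.*

*Proof.* Given the transcript, $\Pi$ is independent of $R$, so Lemma 5.2 applies. Two ports of $\Pi\setminus J$ are matched in $R$ with probability at most $2k^4/M=o(1)$. Outside this event, each repair edge arises from one edge of $\Pi$ and two edges of $R$. To bound the probability that up to four prescribed unrevealed edges lie in $R'\setminus\Pi$, we may therefore multiply a factor $2/M$ for each old edge and $4k^2/M^2=4\phi/M$ for each repair edge.

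Consider 4-cycles in $R'\setminus\Pi$ that contain a revealed edge and a repair edge. There are $O(Q)$ choices for the revealed edge. Each of the two extensions to a path of length three has total weight $O(d)$, and the closing repair edge has weight $O(d^2\phi/M)$. The total is $O(\phi Qd^4/M)=O(\delta)$. A repair edge joins a queried pair, or is parallel to a revealed edge, with the smaller probability $O(\phi Qd^2/M)$.

Suppose that none of these events occurs, and that the conclusion of Lemma 5.3 holds. Then all revealed edges remain. All reported witnesses remain, and they avoid $\Pi$ because special edges are unmarked. No revealed edge gains a witness, and no queried pair gains an edge. Thus every answer is unchanged. ∎

Let $\psi(\mathcal T,J)$ be the probability that rewiring preserves the transcript, given $\mathcal T$ and $J$. Under YES, conditioned on $T\subseteq R$ and $\Pi\cap T=J$, the placement is distributed as in Section 5.2.2. The matching is then uniform among those containing $T\cup\Pi$. Hence
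$$\Pr\nolimits_{\rm YES}[\mathcal T]\ \ge\ \Pr\nolimits_{\rm NO}[\mathcal T]\sum_J\lambda(J)\,\psi(\mathcal T,J).$$
By Lemma 5.4, the sum is at least $1-O(\delta)$ times the probability, given $\mathcal T$, that the process survives and the transcript is preserved. By Lemma 5.5, the mean of this probability is $1-O(\sqrt\delta)-o(1)$. So the two transcript distributions have total variation distance $O(\sqrt\delta)+o(1)$, which is at most $1/10$ for small $\delta$.

Now consider an estimator that is correct with probability $2/3$. It gives a nonzero answer with probability at most $1/3$ on NO graphs, and at least $2/3$ on YES graphs. So on some YES graph with $\Theta(b)$ butterflies, it makes more than $Q$ queries with probability at least $1/5$. The same reasoning applies to Lemma 5.1. Substituting the value of $d$ gives the following.

**Theorem 5.6.** *Consider any algorithm in the model of Section 2 that, on every bipartite graph, estimates the number of butterflies within a factor of $2$ with probability at least $2/3$. For all large $m$ and all $1\le b\le m^2$, there is a bipartite graph with $\Theta(m)$ edges and $\Theta(b)$ butterflies on which, with probability at least $1/5$, it makes*
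$$\Omega\Big(\min\Big\{m,\frac{m^{4/3}}b\Big\}+\frac m{\sqrt b}+\frac1{\log^3m}\min\Big\{\frac m{b^{3/8}},\frac{m^{4/3}}{b^{5/6}}\Big\}\Big)$$
*queries. For constant $\varepsilon$, this matches Theorem 4.8 up to polylogarithmic factors when $b\le m^{8/11}$ or $b\ge m^{4/3}$.*

## 6 Related Work

Sanei-Mehri et al. [18] study local sampling and sparsification for butterflies, and Shi and Shun [19] give parallel algorithms for exact counting, sparsification and peeling. Our wedge sampler follows the principle behind degree ordering [3, 19], which is to extend a path from its end of lower degree. Luo et al. [14] recently designed a sublinear-time estimator specifically for butterflies. Eden, Levi and Ron [5] study the related problem of testing 4-cycle-freeness in graphs of bounded arboricity. The general $\tilde O(m^2/b)$ bound of [2] also holds for sampling [8]. We know of no earlier algorithm that attains the bounds of Table 1.

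The closest work in technique concerns graph streams. McGregor and Vorotnikova [15] prove an $\Omega(m/\sqrt b)$ space lower bound. They also show that few 4-cycles contain two heavy edges, which is our property (T5). Lüderssen, Neumann and Peng [13] match that space bound using multiple passes. A streaming algorithm sees every edge, so these algorithms do not give query bounds. Indeed, Theorem 5.6 shows that the query complexity is polynomially larger than $m/\sqrt b$ when $b=m^\beta$ and $0<\beta<1$.

Several of our tools are classical. Inverse-probability weighting is due to Horvitz and Thompson [9], and waiting times are used to estimate reciprocals by Karp, Luby and Madras [11]. Lemma 4.5 is a weighted form of the Kővári–Sós–Turán argument [12]. The quantity $m^{4/3}+b$ of Lemma 4.6 is also the time bound, up to logarithmic factors, for listing 4-cycles [1, 10]. The first construction of Lemma 5.1 is the standard hidden dense subgraph (see [4, 7]), and the second uses the standard parabola Sidon set. Section 5.2 uses switchings [16] and a pointwise comparison of transcript probabilities, as in Patarin's H-coefficient technique [17].

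## 7 Conclusion

For constant accuracy, and with edge samples allowed, we have determined the query complexity of butterfly counting up to polylogarithmic factors for $b\le m^{8/11}$ and for $b\ge m^{4/3}$. In the second range, the optimal bound is achieved in work, with polylogarithmic span.

Two questions remain open. The first is the query complexity between these ranges, where our bounds differ by a factor of up to $\tilde O(m^{2/15})$. The second is whether the star-pair and path samplers can be implemented with work close to their number of queries.

## References

[1] A. Abboud, S. Khoury, O. Leibowitz and R. Safier. Listing 4-cycles. *FSTTCS*, 2023.

[2] S. Assadi, M. Kapralov and S. Khanna. A simple sublinear-time algorithm for counting arbitrary subgraphs via edge sampling. *ITCS*, 2019.

[3] N. Chiba and T. Nishizeki. Arboricity and subgraph listing algorithms. *SIAM J. Comput.*, 1985.

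[4] T. Eden, A. Levi, D. Ron and C. Seshadhri. Approximately counting triangles in sublinear time. *SIAM J. Comput.*, 2017.

[5] T. Eden, R. Levi and D. Ron. Testing $C_k$-freeness in bounded-arboricity graphs. *ICALP*, 2024.

[6] T. Eden, D. Ron and C. Seshadhri. On approximating the number of $k$-cliques in sublinear time. *STOC*, 2018.

[7] T. Eden and W. Rosenbaum. Lower bounds for approximating graph parameters via communication complexity. *APPROX/RANDOM*, 2018.

[8] H. Fichtenberger, M. Gao and P. Peng. Sampling arbitrary subgraphs exactly uniformly in sublinear time. *ICALP*, 2020.

[9] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.*, 1952.

[10] C. Jin and Y. Xu. Removing additive structure in 3SUM-based reductions. *STOC*, 2023.

[11] R. M. Karp, M. Luby and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 1989.

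[12] T. Kővári, V. T. Sós and P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.*, 1954.

[13] S. Lüderssen, S. Neumann and P. Peng. Near-optimal four-cycle counting in graph streams. arXiv:2604.00828, 2026.

[14] C. Luo, J. Song, Y. Zhang, K. Wang, Z. He and K. Yang. Approximate butterfly counting in sublinear time. arXiv:2603.21816, 2026.

[15] A. McGregor and S. Vorotnikova. Triangle and four cycle counting in the data stream model. *PODS*, 2020.

[16] B. D. McKay, N. C. Wormald and B. Wysocka. Short cycles in random regular graphs. *Electron. J. Combin.*, 2004.

[17] J. Patarin. The "coefficients H" technique. *Selected Areas in Cryptography*, 2008.

[18] S.-V. Sanei-Mehri, A. E. Sarıyüce and S. Tirthapura. Butterfly counting in bipartite networks. *KDD*, 2018.

[19] J. Shi and J. Shun. Parallel algorithms for butterfly computations. *APOCS*, 2020. arXiv:1907.08607.
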